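# A short proof of the partial ranking likelihood for recursive inversion models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why is the probability of a partial ranking under a recursive inversion model a product over the nodes of the tree? This formula of Meilă and Meek was reached through the theory of riffled independence. We prove it directly. Cutting a permutation at the grade boundaries writes its probability as the claimed product times one probability for each grade, and the latter sum to 1. The proof holds for every tree, every partial ranking and all real parameters. It relies on no outside result, not even the normalization of the model.

## 1 Inversion models and their restrictions to subsets

The *recursive inversion model* (RIM) of Meek and Meilă (2014) extends the Mallows model and the Generalized Mallows model of Fligner and Verducci (1986). In a RIM, the cost of inverting two items depends on the node of a tree at which they separate.

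Let $\tau$ be a binary tree whose leaves are the $n$ items of a set $\mathcal E$, and let $\mathcal I$ be its set of internal nodes. Node $i$ has the items $\mathcal L_i$ under its left child and the items $\mathcal R_i$ under its right child. It carries a real parameter $\theta_i$, and we put $q_i=\exp(-\theta_i)$. The customary restriction $\theta_i\ge0$ will not be needed. For $q=\exp(-\theta)$, write

$$[m]=1+q+\dots+q^{m-1},\qquad [m]!=[1][2]\cdots[m],\qquad Z_{a,b}(\theta)=\frac{[a+b]!}{[a]!\,[b]!},$$

with $[0]=0$ and $[0]!=1$. In particular, $Z_{a,0}=Z_{0,b}=1$.

Let $\pi$ be an ordering of any subset $S\subseteq\mathcal E$. An *inversion of $\pi$ at node $i$* is a pair in which an item of $\mathcal R_i$ comes before an item of $\mathcal L_i$. Let $v_i(\pi)$ be the number of such pairs, and define

$$p(\pi)=\prod_{i\in\mathcal I}\frac{q_i^{\,v_i(\pi)}}{Z_{|S\cap\mathcal L_i|,\,|S\cap\mathcal R_i|}(\theta_i)}.\tag{1}$$

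For $S=\mathcal E$, this is the probability of $\pi$ under the RIM $\tau(\vec\theta)$. Allowing smaller sets $S$ is the only addition we make to the usual definitions.

## 2 The likelihood of a partial ranking, grade by grade

A *partial ranking* $\sigma=(E_1|\dots|E_K)$ is an ordered partition of $\mathcal E$ into nonempty *grades*. Its *completions* are the concatenations $\pi_1\pi_2\cdots\pi_K$, where each $\pi_k$ is an ordering of $E_k$. Its likelihood $P_{\tau(\vec\theta)}(\sigma)$ is the sum of $p$ over the completions.

For Mallows models, closed forms for this sum go back to Fligner and Verducci (1986) and Lebanon and Mao (2008). From the latter we borrow the idea of separating the inversions within grades from those between grades. A similar cut underlies the L-decomposability of paired comparison models (Critchlow et al., 1991). For hierarchical riffle independent models, which include RIMs, Huang et al. (2012) proved that partial rankings are *completely decomposable*. This leaves one sum over interleavings at each node. Starting from that result, Meilă and Meek (n.d.) gave the following formula, their Theorem 1.[^1]

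**Theorem 1** *Let $\tau(\vec\theta)$ be a RIM and $\sigma=(E_1|\dots|E_K)$ a partial ranking. For each node $i$, let $\bar l_i=(|E_k\cap\mathcal L_i|)_{k=1}^K$ and $\bar r_i=(|E_k\cap\mathcal R_i|)_{k=1}^K$. Then*

$$P_{\tau(\vec\theta)}(\sigma)=\prod_{i\in\mathcal I}g(\bar l_i,\bar r_i,\theta_i),$$

*where, with $q=\exp(-\theta)$,*

$$g(\bar l,\bar r,\theta)=q^{\sum_{j<k}r_jl_k}\;\frac{Z_{l_1,r_1}(\theta)\cdots Z_{l_K,r_K}(\theta)}{Z_{l_1+\dots+l_K,\;r_1+\dots+r_K}(\theta)}.\tag{2}$$

The $Z$ factors in the numerator of (2) are exactly the denominators of (1) for $S=E_1,\dots,E_K$. For this reason, all we need to know about $p$ is that it is normalized.

**Lemma 2** *For every $S\subseteq\mathcal E$, the sum of $p$ over the orderings of $S$ is 1.*

*Proof of Theorem 1.* Take a completion $\pi=\pi_1\cdots\pi_K$ and a node $i$, whose counts we write as $l_k,r_k$. An inversion at $i$ either lies within one grade, or pairs a right item of some $E_j$ with a left item of a later $E_k$. Hence

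$$v_i(\pi)=\sum_k v_i(\pi_k)+\sum_{j<k}r_jl_k .$$

Substituting this in (1) gives

$$p(\pi_1\cdots\pi_K)=\Big(\prod_{i\in\mathcal I}g(\bar l_i,\bar r_i,\theta_i)\Big)\,p(\pi_1)\cdots p(\pi_K),\tag{3}$$

because on the right each $Z_{l_k,r_k}(\theta_i)$ in $g$ cancels against the denominator of $p(\pi_k)$. Now sum over $\pi_1,\dots,\pi_K$. By Lemma 2, each of the last $K$ factors sums to 1. ∎

*Proof of Lemma 2.* We use induction on $|S|$. The empty ordering has $p=1$. If $S\neq\emptyset$, write an ordering of $S$ as $x\rho$, where $x$ is its first item. The factors of $p(x\rho)$ and $p(\rho)$ can differ only at nodes $i$ above the leaf $x$. At such a node put $a=|S\cap\mathcal L_i|$, $b=|S\cap\mathcal R_i|$ and $q=q_i$. Placing $x$ first creates no inversion at $i$ if $x\in\mathcal L_i$, and $a$ inversions if $x\in\mathcal R_i$. So the ratio of the two factors is

$$\frac{Z_{a-1,b}}{Z_{a,b}}=\frac{[a]}{[a+b]}\quad\text{if }x\in\mathcal L_i,\qquad\qquad\frac{q^aZ_{a,b-1}}{Z_{a,b}}=\frac{q^a[b]}{[a+b]}\quad\text{if }x\in\mathcal R_i.$$

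Since $[a]+q^a[b]=[a+b]$, we can run a random walk down from the root that steps left with probability $[a]/[a+b]$ and right with probability $q^a[b]/[a+b]$. Since $[0]=0$, the walk never enters a subtree without items of $S$. It therefore stops in $S$. If $w(x)$ is the probability that it stops at $x$, the ratios above say that $p(x\rho)=w(x)\,p(\rho)$. By induction,

$$\sum_{x\in S}\sum_{\rho}p(x\rho)=\sum_{x\in S}w(x)=1.\qquad∎$$

It is worth setting this beside the earlier route. Meilă and Meek indicate that route without writing out a proof. Carried out in full, it has four steps.

1. Encode a permutation bijectively by one interleaving per node, and check that these interleavings are independent under the RIM.
2. Show, by induction on the tree, that being a completion of $\sigma$ amounts to a separate condition on each interleaving (Huang et al., 2012, Proposition 18 and Theorem 19).
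3. Cut each admissible interleaving into $K$ pieces and count the inversions between pieces.
4. Sum over each piece, using the theorem that $Z_{a,b}$ is the inversion generating function of interleavings.

The proof above has no counterpart of steps 1 and 2, since the completions of $\sigma$ are by definition a Cartesian product over the grades. The count of step 3 is applied to the permutation itself. From step 4 we keep only the identity $[a]+q^a[b]=[a+b]$. Moreover, our one induction serves only to check that the model is normalized. As the next section explains, $p$ on each grade is itself a RIM, so a reader who already accepts the normalization of RIMs needs nothing beyond (3).[^2]

The ingredients of Lemma 2 are classical. The identity just mentioned is the $q$-Pascal rule (Stanley, 2012, Section 1.7). For a single node, its reading as a pair of transition probabilities appears in, e.g., Gnedin and Olshanski (2009). Building a ranking by repeatedly choosing the first item is the multistage viewpoint of Fligner and Verducci (1988).

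## 3 The model conditioned on a partial ranking

For nonempty $S\subseteq\mathcal E$, let $\tau_S$ be the *pruned tree*. It is obtained by deleting every subtree with no item of $S$, and then contracting every node left with one child. The surviving internal nodes are those for which $S$ meets both $\mathcal L_i$ and $\mathcal R_i$, and they keep their parameters. Every other node has $v_i=0$ and $Z=1$, so it contributes 1 to (1). Thus $p$, on the orderings of $S$, is the RIM with structure $\tau_S$.

Dividing (3) by the likelihood in Theorem 1 gives $P(\pi_1\cdots\pi_K\mid\sigma)=p(\pi_1)\cdots p(\pi_K)$. This identifies the distribution of the missing data, over which the E step of an EM algorithm averages.

**Corollary 3** *Under a RIM conditioned on $\sigma=(E_1|\dots|E_K)$, the orderings of the grades are independent, and that of $E_k$ follows the RIM on $\tau_{E_k}$.*

The pruned trees also explain the count in Theorem 2 of Meilă and Meek. Apart from factors of the form $Z_{a,0}$ or $Z_{0,b}$, the numerators in Theorem 1 contain one $Z$ for each internal node of each $\tau_{E_k}$. There are $\sum_k(|E_k|-1)=n-K$ of these. With the $n-1$ denominators, the likelihood takes at most $2n-K-1\le2(n-1)$ evaluations of $Z$.

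## 4 Contributions

The likelihood formula and the bound on its cost are due to Meilă and Meek. For arbitrary RIMs and arbitrary partial rankings, this note supplies the following.

1. A proof of the formula from the single identity (3), without interleavings, riffled independence or complete decomposability.
2. A check of the normalization by a walk from the root to a leaf, which makes the proof self-contained.
3. A description of the conditioned model as independent RIMs on the grades. The extra $Z$ factors in the likelihood are the normalization constants of these RIMs.

[^1]: We correct two misprints in the original display. The base of the power is printed as $\theta$, whereas the definition of the model requires $\exp(-\theta)$. The last term of the exponent is printed as $(l_2+\dots+l_K)r_{K-1}$, whereas the pattern of the preceding terms gives $l_Kr_{K-1}$. The printed term would charge an inversion to $(e_1|e_2|e_3|e_4)$ at a node with $\mathcal L=\{e_1,e_2\}$ and $\mathcal R=\{e_3,e_4\}$, where there is none.

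[^2]: RIMs are treated at greater length by Meilă et al. (2022), and RIMs for partial rankings by Wagner (2023). We were not able to consult the proofs in these two works. Our comparison is with the route indicated by Meilă and Meek (n.d.), built on Huang et al. (2012).

## References

Critchlow, D. E., Fligner, M. A., and Verducci, J. S. (1991). Probability models on rankings. *Journal of Mathematical Psychology*, 35:294–318.

Fligner, M. A. and Verducci, J. S. (1986). Distance based ranking models. *Journal of the Royal Statistical Society B*, 48:359–369.

Fligner, M. A. and Verducci, J. S. (1988). Multistage ranking models. *Journal of the American Statistical Association*, 83:892–901.

Gnedin, A. and Olshanski, G. (2009). A $q$-analogue of de Finetti's theorem. *Electronic Journal of Combinatorics*, 16:R78.

Huang, J., Kapoor, A., and Guestrin, C. (2012). Riffled independence for efficient inference with partial rankings. *Journal of Artificial Intelligence Research*, 44:491–532. arXiv:1401.6421.

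Lebanon, G. and Mao, Y. (2008). Non-parametric modeling of partially ranked data. *Journal of Machine Learning Research*, 9:2401–2429.

Meek, C. and Meilă, M. (2014). Recursive inversion models for permutations. In *Advances in Neural Information Processing Systems 27*, pages 631–639.

Meilă, M. and Meek, C. (n.d.). Inversion models beyond sufficient statistics. Manuscript.

Meilă, M., Wagner, A., and Meek, C. (2022). Recursive inversion models for permutations. *Statistics and Computing*, 32.

Stanley, R. P. (2012). *Enumerative Combinatorics*, volume 1, second edition. Cambridge University Press.

Wagner, A. (2023). *Exponential Family Models for Rich Preference Ranking Data*. PhD thesis, University of Washington.
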